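# A short proof of the PUCB regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract** In a bandit episode with context, a predictor assigns positive weights $M_i$, of total 1, to the $K$ arms before the first of $n$ trials. Rosin proved that the policy PUCB has expected regret at most $\frac{17}{M_*}\sqrt{n\log(n)}$ to any fixed arm $*$, however large $K$ is. We give a one-page proof of this theorem, for the same policy and under the same hypotheses, with 6 in place of 17. The proof compares the payoff actually collected from each arm with that arm's index at its last pull. This comparison is deterministic, so the only concentration estimate needed is the lower tail of Hoeffding's inequality for arm $*$. The same argument gives Rosin's bound for unnormalized weights, and it remains valid when all arms other than $*$ have adversarial payoffs.

**Keywords** Multi-armed bandits · Episode context · UCB · PUCB · Regret bounds

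**Mathematics Subject Classifications (2010)** 68Q32 · 68T05

## 1 Introduction

An agent facing a stochastic multi-armed bandit chooses repeatedly among $K$ arms with unknown payoff distributions, and sees only the payoffs of the arms it chooses. Its regret measures how far it falls behind an agent that always pulls one fixed arm. The policy UCB1 [2] pulls the arm whose empirical average plus a confidence term is largest, and has worst-case regret $O(\sqrt{Kn\log(n)})$ over $n$ trials.

When there are many arms, as in computer Go, it helps to have advice about which ones are promising. Rosin [7] modeled such advice by weights $M_i$ and introduced PUCB, which subtracts a penalty proportional to $1/M_i$ from the upper confidence bound of arm $i$. The main theorem of [7] bounds the regret of PUCB to any arm $*$ by $\frac{17}{M_*}\sqrt{n\log(n)}$.

The proof in [7] is the only one we know of. It controls the estimation error of every arm, which costs a constant amount of regret per arm pulled. Since $K$ must not appear in the result, a lemma and a corollary are needed to limit the number of arms pulled. The remaining regret is split between two types of arms according to their weights. One type is handled by a second count of arms and Jensen's inequality, and the other by a gap-dependent bound on the number of pulls.

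Related policies have been analyzed since. Lattimore [6] shifts the indices of MOSS and UCB to obtain arm-dependent guarantees, with an analysis based on shifted gaps. Cutkosky, Das and Purohit [3] use shifted indices to combine bandit algorithms. These policies know the horizon, so their guarantees do not cover PUCB. Both analyses also use concentration for every arm, and the confidence term in [3] grows with the number of arms.

Our proof combines two earlier ideas. The first is to account for realized payoffs at the last pull of each arm, so that only the comparison arm needs a valid confidence bound. Abbasi-Yadkori, Pacchiano and Phan [1, Theorem 2.1] argue in this way for their regret balancing rule, with a bound that grows with the number of arms. Accounting for payoffs through index values also recalls Weber's proof of the Gittins index theorem [8]. The second idea is to let a penalty that is linear in an arm's number of pulls absorb a term that grows as its square root, as in the proof of [3, Theorem 1]. Our contribution is to show that together these ideas prove Rosin's theorem with no count of arms and no division into types.

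**Goals and outline of paper** We aim at the full statement of [7, Theorem 1]: the unmodified policy, every $K$, every $n>1$, and a comparison arm that need not be optimal. Section 2.1 gives definitions and Section 2.2 gives the whole proof, using no result from [7]. Section 2.3 records two extensions, and Section 3 compares the two proofs.

## 2 Regret in a bandit episode

### 2.1 Definitions

Each arm $i\in\{1,\dots,K\}$ has a payoff distribution $D_i$ on $[0,1]$ with mean $\mu_i$. The context of the episode matters only through the predictor's weights $M_i>0$, which are fixed before the first trial. In trial $t=1,\dots,n$ the agent pulls an arm $i_t$ and receives a fresh sample from $D_{i_t}$. The agent knows the weights, but neither the distributions nor $n$.

Let $G$ be the total payoff received. Given the past and $i_t$, the payoff in trial $t$ has mean $\mu_{i_t}$. The *expected regret* to a fixed arm $*$ is therefore

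$$R_* \;=\; n\mu_*-E\left[\sum_{t=1}^n\mu_{i_t}\right]\;=\;E[n\mu_*-G]. \tag{1}$$

Logarithms are natural. The only result we quote is Hoeffding's inequality [5]: if $Y_1,\dots,Y_s$ are independent, take values in $[0,1]$ and have mean $\mu$, then for $\epsilon>0$,

$$\Pr\left\{\frac{Y_1+\dots+Y_s}{s}\le\mu-\epsilon\right\}\le e^{-2s\epsilon^2}. \tag{2}$$

### 2.2 The regret bound for PUCB

Figure 1 recalls the policy. Ties may be broken in any way.

> In trial $t$, pull an arm with the largest *index*
> $$V_{t,i}=x(t,i)+c(t,s_{t,i})-m(t,i).$$
>
> - $s_{t,i}$ counts the pulls of $i$ before trial $t$.
> - $x(t,i)$ is the average payoff of those pulls, or 1 if there are none.
> - $c(t,s)=\sqrt{\frac{3\log(t)}{2s}}$ for $s\ge1$, and $c(t,0)=0$.
> - $m(t,i)=\frac{2}{M_i}\sqrt{\frac{\log(t)}{t}}$ for $t\ge2$, and $m(1,i)=\frac{2}{M_i}$.

**Fig. 1** The policy PUCB of [7]

**Theorem 1** *Let $M_i>0$ and $\sum_i M_i=1$. For every fixed arm $*$ and every $n>1$, PUCB satisfies*

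$$R_*\le\frac{6}{M_*}\sqrt{n\log(n)}.$$

**Outline of proof** The proof rests on three observations.

- Arm $i$ pays at least its last-pull index for each of its pulls, up to a total shortfall of $M_i\sqrt{n\log(n)}$. These shortfalls sum to at most $\sqrt{n\log(n)}$.
- That index is at least the index of $*$ in the same trial.
- After a short initial period, the index of $*$ is always at least $\mu_*-m(t,*)$.

**Notation** Put $L=\log(n)$, and let $A$ be the set of arms pulled during the episode. For $i\in A$, let $N_i$ be the number of its pulls, $G_i$ their total payoff, and $t_i$ the trial of the last one.

For $n\ge4$ and $1\le t\le n$,

$$\frac{2}{M_i}\sqrt{\frac Ln}\;\le\; m(t,i)\;\le\;\frac{2}{M_i}\sqrt{\frac Lt}. \tag{3}$$

For $t=1$ this says $L/n\le1\le L$. For $t\ge2$ the upper bound is immediate. The lower bound holds because $\log(t)/t$ decreases for $t\ge3$ and takes the same value at 2 and 4.

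**Lemma 1** *Let $n\ge4$. For any sequence of payoffs in $[0,1]$, every $i\in A$ satisfies*

$$G_i\ge N_iV_{t_i,i}-M_i\sqrt{nL}.$$

*Proof of Lemma 1* Write $N=N_i$ and $t=t_i$, so that $s_{t,i}=N-1$. Discarding the last payoff gives

$$G_i\ge(N-1)\,x(t,i)\ge N\,x(t,i)-1.$$

Also $c(t,N-1)\le\sqrt{3L/N}$, since $c(t,0)=0$ and $2(N-1)\ge N$ for $N\ge2$. With the lower bound in (3), these give

$$
\begin{aligned}
NV_{t,i}-G_i&\le 1+\sqrt{3NL}-\frac{2N}{M_i}\sqrt{\frac Ln}\\
&\le\sqrt{8NL}-\frac{2N}{M_i}\sqrt{\frac Ln}\;\le\; M_i\sqrt{nL}.
\end{aligned}
$$

The second inequality uses $NL\ge1$ and $1+\sqrt3\le\sqrt8$. The third is $2\sqrt{ab}-a\le b$ with $a=\frac{2N}{M_i}\sqrt{L/n}$ and $b=M_i\sqrt{nL}$, for which $ab=2NL$. □

*Proof of Theorem 1* For $n=2,3$ the bound follows from $R_*\le n$, so let $n\ge4$. Call trial $t$ *bad* if $x(t,*)+c(t,s_{t,*})<\mu_*$. Let $T$ be the last bad trial of the episode, with $T=0$ if there is none.

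**Regret in terms of $T$** Define the nonincreasing sequence

$$d_t=\mathbf 1\{t\le T\}+\frac{2}{M_*}\sqrt{\frac Lt}.$$

The sum $x(t,*)+c(t,s_{t,*})$ is at least $\mu_*$ for $t>T$, and at least $0\ge\mu_*-1$ for all $t$. So the upper bound in (3) gives $V_{t,*}\ge\mu_*-d_t$. Since PUCB chose $i$ in trial $t_i$, we have $V_{t_i,i}\ge V_{t_i,*}\ge\mu_*-d_{t_i}$. By Lemma 1, and because no pull of $i$ comes after $t_i$,

$$N_i\mu_*-G_i\;\le\; M_i\sqrt{nL}+N_id_{t_i}\;\le\; M_i\sqrt{nL}+\sum_{t:\,i_t=i}d_t.$$

Sum over $i\in A$. Each trial occurs exactly once on the right, and $\sum_{t=1}^n t^{-1/2}\le2\sqrt n$, so

$$n\mu_*-G\;\le\;\left(\sum_{i=1}^K M_i+\frac4{M_*}\right)\sqrt{nL}+T. \tag{4}$$

**Expected value of $T$** We use the standard union bound from [2]. Regard the successive payoffs of $*$ as independent samples $Y_1,Y_2,\dots$ from $D_*$, drawn in advance. A trial with $s_{t,*}=0$ is not bad, because then $x(t,*)=1$. So if trial $t$ is bad, some $s$ with $1\le s<t$ has $(Y_1+\dots+Y_s)/s<\mu_*-c(t,s)$. By (2), each of these events has probability at most $t^{-3}$. Hence

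$$\Pr\{t\text{ is bad}\}\le t^{-2},\qquad E[T]\le\sum_{t=2}^n t\,\Pr\{t\text{ is bad}\}\le\sum_{t=2}^n\frac1t\le L. \tag{5}$$

**Total regret** By (1), (4) and (5),

$$R_*\le\left(1+\frac4{M_*}\right)\sqrt{nL}+L\le\frac6{M_*}\sqrt{nL},$$

where the last step uses $L\le\sqrt{nL}$ and $M_*\le1$. □

### 2.3 Additional consequences of the proof

#### 2.3.1 Unnormalized weights

The condition $\sum_iM_i=1$ was used only in the final step. Dropping it gives the following.

**Theorem 2** *Let $0<M_i\le1$ and $Z=\sum_iM_i$. For every fixed arm $*$ and every $n>1$, PUCB satisfies*

$$R_*\le\left(Z+\frac4{M_*}\right)\sqrt{n\log(n)}+\log(n).$$

*Proof* Inequality (4) also holds for $n=2,3$, since then $n\le4\sqrt{nL}$. The proof of (5) applies to every $n>1$. Take expectations in (4). □

This implies the corresponding bound in [7, Theorem 2], which is $4\left(\sqrt Z+\sqrt{1/M_*}\right)^2\sqrt{nL}$ plus a positive term. Indeed $Z\ge M_*$, so that expression is at least $(4Z+4/M_*+8)\sqrt{nL}$. For $M_i=1/\sqrt K$, Theorem 2 gives $5\sqrt{Kn\log(n)}+\log(n)$, which has the order of the worst-case bound for UCB1.

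#### 2.3.2 Arbitrary payoffs on the other arms

Esmaeili, Shin and Slivkins [4] showed that UCB, with a fixed number of strategic arms, earns the mean payoff of an honest arm up to a total loss of $o(n)$. The proof above gives a quantitative statement of this kind for PUCB.

**Theorem 3** *Take the weights and $n$ as in Theorem 2. Suppose that the successive payoffs of arm $*$ are independent samples from $D_*$, while an adaptive adversary chooses all other payoffs in $[0,1]$. Then $E[n\mu_*-G]$ obeys the bound of Theorem 2. Moreover, for each integer $u\ge1$, with probability at least $1-1/u$,*

$$n\mu_*-G\le\left(Z+\frac4{M_*}\right)\sqrt{n\log(n)}+u.$$

*Proof* Inequality (4) holds for every sequence of payoffs, and the proof of (5) involves only the samples of arm $*$. This gives the first claim. The second follows from (4) and $\Pr\{T>u\}\le\sum_{t>u}t^{-2}\le1/u$. □

## 3 Discussion

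The proof of Theorem 1 never asks whether an arm has been overestimated. If an arm's empirical average is above its mean, the agent has already received the payoffs that made it so, and (1) gives credit for them. The gaps $\mu_*-\mu_i$ and the upper-tail estimates therefore disappear, along with the tail cost that [7] pays for each arm pulled.

The costs that remain for arm $i$ are one discarded payoff and its confidence term. The arm's own penalty covers both, up to a remainder proportional to $M_i$. This single inequality, Lemma 1, takes the place of the bound on the number of arms pulled, the two types of arms, and their separate analyses. It also explains why $K$ is absent from the theorem: the only cost summed over arms is a multiple of $\sum_iM_i$.
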